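\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tO}{\tilde O}

\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}

\begin{document}

\title{Lifting Markov Chains From Local Information:\\ Design Time Versus Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lifting can bring the mixing time of a Markov chain with conductance $\Phi$ from order $1/\Phi^2$ down to order $1/\Phi$, but the known general constructions solve a flow problem with full knowledge of the graph. Apers, Ticozzi and Sarlette asked whether a fast lift can be built from \emph{local} information. We answer this question with upper and lower bounds that match up to logarithmic factors. For every lazy reversible chain and every $\rho\le1/\Phi$, anonymous nodes that start from their own transition probabilities can build, in $\tO(\rho)$ rounds of short messages, a lift that mixes in $\tO(1/(\rho\Phi^2))$ steps from any initial state. The lift has polylogarithmically many copies of each node and exactly the ergodic flows of the given chain. Conversely, every design rule that sees only neighborhoods of radius $\rho$ produces a mixing time $\Omega(1/(\rho\Phi^2))$ on some graph of bounded degree, whatever the size and the initialization of the lift. In the worst case, the \emph{product} of design time and mixing time is therefore $1/\Phi^2$. In particular, a network can construct a lift that attains the conductance bound in about the time this lift takes to mix.
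\end{abstract}

\section{Introduction}

Markov chains are a standard tool for sampling, for averaging and for routing in networks. Much of their appeal is that they need almost no design: a node can set its transition probabilities after a look at its neighbors. The price is diffusive motion. A chain with conductance $\Phi$ may take $1/\Phi^2$ steps to mix, although its bottlenecks only account for $1/\Phi$.

A \emph{lifted} chain gives the walker some memory and can close this gap. Diaconis, Holmes and Neal \cite{DHN} showed this in one dimension. Chen, Lov\'asz and Pak \cite{CLP} showed that $1/\Phi$ can be approached on every graph, by routing the walker along a multicommodity flow computed from the whole graph. Apers, Ticozzi and Sarlette \cite{ATS} classified the constraints on the dynamics under which such a speedup is possible, and their general constructions are global too. As their foremost open problem, they asked for a general way to build accelerated chains from local information, in a form suited to distributed implementation. The question decides whether a network can profit from lifting on its own: if designing the lift takes longer than $1/\Phi^2$, the original chain will have mixed first.

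We add the information available to the designer to the scenarios of \cite{ATS}, and we determine its effect. Suppose that the nodes may communicate for $\rho\le1/\Phi$ rounds before they fix the lift. Up to logarithmic factors, the best mixing time $\tau$ that they can guarantee satisfies
\begin{equation}\label{eq:law}
\rho\cdot\tau\;\approx\;1/\Phi^2 .
\end{equation}
Every doubling of the design time thus halves the mixing time, until the two meet at the conductance bound.

Sections \ref{sec:lifts} and \ref{sec:scen} fix the model and relate it to earlier work. Section \ref{sec:lower} proves the lower bound in \eqref{eq:law} (Theorem \ref{thm:lower}). It allows unlimited messages and memory, and it covers even the scenarios in which a global design mixes in diameter time. Section \ref{sec:upper} proves the upper bound, which is the main result (Theorem \ref{thm:upper}). With $L$ a logarithmic size parameter, the protocol runs for $O(\rho L^8)$ rounds with messages of $O(L)$ bits. It returns a lift with $O(L^4)$ copies per node and mixing time $O(L^{14}/(\rho\Phi^2))$. The same section removes the need to know $\Phi$ and derives a faster algorithm for distributed routing. Section \ref{sec:summary} collects the results, and the Appendix supplies two subroutines.

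\section{Reversible Chains and their Lifts}\label{sec:lifts}

Let $\G=(\V,\E)$ be a connected undirected graph on $N\ge2$ nodes, with a loop at each node. Let $P$ be a column-stochastic matrix, where the probability $P_{w,v}$ of moving from $v$ to $w$ is positive exactly when $\{v,w\}\in\E$. We assume that $P$ is lazy, $P_{v,v}\ge1/2$, and reversible with stationary distribution $\pi$. Its ergodic flows $Q_{vw}=P_{w,v}\pi_v$ are then symmetric, and
\begin{equation}\label{eq:lazy}
\textstyle\sum_{w\ne v}Q_{vw}\le\pi_v/2 .
\end{equation}
For $X\subseteq\V$ put $Q(\partial X)=\sum_{v\in X,w\notin X}Q_{vw}$. Throughout, $\Phi$ is the conductance of $P$:
\[
\Phi=\min_{0<\pi(X)\le1/2}Q(\partial X)/\pi(X).
\]
Neighbors are distinct adjacent nodes. Products and inequalities of vectors are entrywise, $\|\cdot\|$ is the Euclidean norm, and $\dagger$ denotes transposition. The letter $c$ stands for positive absolute constants that may change between occurrences.

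\begin{defin}
A \emph{lift} consists of a set of pairs $(v,\ell)$, with at least one \emph{label} $\ell$ for each $v\in\V$, and a stochastic matrix $A$ on this set that moves from $(v,\ell)$ to $(w,\ell')$ only if $\{v,w\}\in\E$. An irreducible lift with stationary distribution $\hat\pi$ \emph{has the ergodic flows of $P$} if
\[
\textstyle\sum_{\ell,\ell'}A_{(w,\ell'),(v,\ell)}\,\hat\pi_{(v,\ell)}=Q_{vw}\qquad\text{for all }v,w\in\V .
\]
\end{defin}

The mixing time $\tau(\epsilon)$ is the time from which the lifted chain stays within total variation distance $\epsilon$ of $\hat\pi$, for every admissible initial state. The marginal mixing time $\tau_M(\epsilon)$ is defined in the same way for the position in $\V$ and the target $\pi$. If $\hat\pi$ has marginal $\pi$, then $\tau_M(\epsilon)\le\tau(\epsilon)$.

\begin{prob}[Local design of a lift]
Let each node compute its own labels and its own columns of $A$ by communicating with its neighbors, so that the resulting lift mixes to $\pi$ as fast as possible.
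\end{prob}

\section{Design scenarios and local information}\label{sec:scen}

\subsection{Constraints on the dynamics}

We use the five constraints of \cite{ATS}:
\begin{itemize}
\item[$(\mathsf s)$] Every initial state of the lift is admissible. Otherwise, the designer chooses the law of the initial label at each node.
\item[$(\mathsf i)$] An admissible initial state with marginal $\pi$ keeps this marginal at all times.
\item[$(\mathsf m)$] The lifted state must mix, and not only its marginal.
\item[$(\mathsf r)$] The lift is irreducible.
\item[$(\mathsf e)$] The lift has the ergodic flows of $P$.
\end{itemize}
A capital letter means that the constraint is dropped. It is shown in \cite{ATS} that $(\mathsf{si})$ permits no speedup over a non-lifted chain, that $(\mathsf{se})$ forces $\tau_M(1/4)\ge1/(4\Phi)$, and that $(\mathsf{SIE})$ permits mixing in diameter time.

\subsection{Information available to the designer}

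The sixth alternative concerns the way in which the lift is obtained.
\begin{itemize}
\item[$(\mathsf D)$] The lift is an arbitrary function of $\G$ and $P$.
\item[$(\mathsf d_\rho)$] The lift comes from a \emph{design of radius $\rho$}. This is a rule that determines the labels at $v$, their columns of $A$ and the initialization at $v$ from the data held within distance $\rho$ of $v$.
\end{itemize}
In $(\mathsf d_\rho)$, a node holds its incident edges and transition probabilities, a unique identifier in $\{1,\dots,N\}$, a private random string and a shared random string. Labels come from a fixed countable set. The rule may be tailored to $N$ and to the order of magnitude of $\Phi$. Any algorithm with $\rho$ rounds of communication between neighbors is such a design.

The upper bound uses a much weaker model, which we call a \emph{protocol}. There are no identifiers and no shared randomness. A node knows its column of $P$, can tell its neighbors apart, and is given integers $\rho\ge1$ and $L$ with
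\begin{equation}\label{eq:L}
e^L\ge\max\{\rho,\;1/\pi_{\min},\;2/\Phi\}.
\end{equation}
In each round it sends a single message of $O(L)$ bits to all its neighbors. Computations within a node, including random draws, are exact. Note that $N\le e^L$. We take $L$ larger than a suitable absolute constant, put $\delta=e^{-10L}$, and let $\tO$ hide powers of $L$. For the lazy simple random walk, $L=O(\log N)$ suffices.

\subsection{Discussion of previous work}

The general lifts of \cite{CLP,ATS,AST} belong to $(\mathsf D)$. So does the smaller lift of Jung, Shah and Shin \cite{JSS}, of size about $|\E|/\Phi$, which also starts from a multicommodity flow. Explicit fast lifts use additional structure: the coordinates of a path or torus \cite{DHN,EL}, or the positions of the nodes in a geometric network \cite{LDZ}. The recipe of \cite{TCV} applies widely, but carries no general guarantee of acceleration. Local rules do accelerate averaging when negative weights are allowed \cite{MGS,RT}. Such iterations are not Markov chains and cannot move a walker.

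In distributed computing, routing on a general network is possible in the mixing time of its random walk times $2^{O(\sqrt{\log N})}$ \cite{GKS,GL}. The flow-based algorithm of \cite{CMPS} decomposes a network into parts of conductance $\phi$ in $\tO(1/\phi^4)$ rounds. At $\phi=\Phi$ this is slower than the walk that we want to accelerate.

Our protocol borrows several ideas. Choosing flows from random projections is the cut-matching game of Khandekar, Rao and Vazirani \cite{KRV}. Continuing the game after a cut, with mass moved to the cut edges, goes back to R\"acke, Shah and T\"aubig \cite{RST}, and the resulting clusters resemble the boundary-linked decompositions of \cite{GRST}. Our repair of cut boundaries is a form of trimming \cite{SW}, with fresh sink capacity at each repetition as in \cite{CMPS}. The flows come from a smoothed total variation problem \cite{ROF}, and the thresholds from random shifts in the style of \cite{MPX}. The final lift combines the clock construction of \cite{ATS} with mirrored copies as in \cite{DHN,TCV}. The graphs of the lower bound hide a direction inside a tree-like structure, as do the glued trees of \cite{CCD}. The contribution here is the trade-off \eqref{eq:law}, attained with a number of rounds linear in $\rho$ and with no global operation.

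\section{The limit imposed by local information}\label{sec:lower}

On a cycle, a walker keeps its direction by remembering its last edge. We now give graphs with the large-scale shape of a cycle on which a direction cannot be kept for much more than $\rho$ steps, however much the walker remembers.

\begin{thm}\label{thm:lower}
For every $\rho\ge1$ and every integer $m$ above an absolute constant, there is a family of chains with the following properties. The graphs have maximum degree $40$ and a common number $N=O(\rho m^6)$ of nodes, each edge is taken with probability $1/80$, and $\Phi=\Theta(1/(\rho m))$. For every design of radius $\rho$, in any scenario, some member of the family has
\[
\tau_M(1/4)\ge\frac{c}{\rho\,\Phi^2}
\]
with probability at least $1/2$ over the random strings of the design.
\end{thm}

\begin{proof}
Take $m$ levels, indexed by $\mathbb Z_m$, of $n=m^5$ \emph{hubs} each. Join consecutive levels by $20$ independent uniform perfect matchings. Replace each matching edge by a path of $3\rho$ edges, called a \emph{corridor}. Assign the identifiers uniformly at random. The distribution $\pi$ is uniform.

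\emph{a) Conductance.} Call the graph good if every set of $j\le n/2$ hubs in one level is joined to at least $3j/2$ hubs in each adjacent level. For a given ordered pair of levels and a given $j$, put $x=3j/(2n)\le3/4$. The probability of a violation is at most
\[
\binom nj\binom n{\lfloor3j/2\rfloor}x^{20j}\le(19x^{17.5})^j\le(x/6)^j .
\]
These terms sum to $O(1/n)$, so the graph is good with probability $1-O(m/n)$. The family consists of the good graphs, with all assignments of identifiers.

In a good graph, let $X\subset\V$ have $e$ boundary edges, of which $e_i$ lie between levels $i$ and $i+1$. Let $a_i$ be a majority value of the indicator of $X$ on the hubs of these two levels. The other hubs form sets $H$ and $H'$, one in each level, with $|H|\le|H'|$ and hence $|H|\le n/2$. One matching gives $e_i\ge|H'|-|H|$, and goodness gives $e_i\ge\frac32|H|-|H'|$. Five times the first inequality plus four times the second reads $|H|+|H'|\le9e_i$.

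If $a_i\ne a_{i+1}$ for some $i$, each hub of level $i+1$ disagrees with one of the two values. Then $n\le9e$, so $N=O(\rho m e)$. If all $a_i$ are equal, at most $9e$ hubs and $O(e)$ corridors contain a node with the other value. Then $X$ or its complement has $O(\rho e)$ nodes. In both cases the cut is consistent with $\Phi\ge c/(\rho m)$. Cutting out $\lfloor m/2\rfloor$ consecutive levels gives $\Phi=O(1/(\rho m))$.

\emph{b) Motion of the walker.} Return to the unconditioned random graph. Start at a fixed hub of level $0$, using the designed initialization or, under $(\mathsf s)$, the first label of that hub. A hub becomes \emph{open} when the walker first comes within distance $\rho$ of it. At that moment, reveal its corridors, including their far ends, with all their identifiers and strings. Each move of the walker depends only on revealed data. Hubs are at least $3\rho$ apart, so at most $k$ of them open during the first $t=\rho(k-1)$ steps. Take $k=\lfloor m^2/4000\rfloor$.

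Sample the matchings as they are revealed. Each of the at most $40k$ new corridors ends at an already revealed hub with probability $O(k/n)$. Up to an event of probability $O(1/m)$, we may therefore run the walker on a tree in which every new corridor ends at a new hub.

In this tree the identifiers are exchangeable, and they are drawn independently of the directions of the corridors. List the new corridors of an opening hub by the identifiers of their first nodes. Their directions are then uniformly assigned, independently of everything the walker sees. At the root, $20$ of the $40$ corridors lead up. At any other hub, $20$ of the $39$ keep the direction of the corridor by which the hub was reached.

Condition on all that the walker sees and does. At time $t$ it is on a corridor of an open hub. The level of this hub is a sum of at most $k$ centered signs with correlations $39^{-|i-j|}$, so its second moment is at most $2k$. It lies outside $[-m/10,m/10]$ with probability at most $200k/m^2\le1/20$.

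Let $X_0$ be the set of nodes on corridors that touch those levels. For large $m$ we have $\pi(X_0)\le1/4$, and in the random graph the walker is in $X_0$ with probability at least $9/10$. A realization of the graph and the strings with $\tau_M(1/4)\le t$ puts it outside $X_0$ with probability at least $1/2$. Such realizations therefore have probability at most $1/5$, and at most $2/5$ given that the graph is good. Some good graph attains this bound. Finally, $t\ge c\rho m^2\ge c/(\rho\Phi^2)$.
\end{proof}

\emph{Remark:} For constant $\rho$, the theorem covers non-backtracking walks and every other fixed local recipe for adding memory. None of them improves on $1/\Phi^2$ for all graphs.

\section{Attaining the limit with a distributed protocol}\label{sec:upper}

\subsection{Transport through layers}

An example shows what the construction has to achieve.\vspace{1mm}

\noindent\textbf{Example 1 (\emph{Path}):} Divide a path of $N$ nodes into intervals of length $\rho$. A lift can randomize the walker within its interval in about $\rho$ steps. Alternating this with steps of $P$ gains nothing, because only a fraction $1/\rho$ of the walkers then stand at the end of an interval. The lift must also \emph{gather} a constant fraction of them there. If it does, the interval index makes one random step per $\rho$ time steps, and the mixing time is about $\rho(N/\rho)^2\approx1/(\rho\Phi^2)$. \hfill$\square$\vspace{1mm}

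We will build a partition of $\V$ together with a sequence of transports that performs both tasks. Each transport needs only one label per node.

A \emph{flow} is a nonnegative function $f$ on ordered pairs of neighbors. Put $f^\dagger(v,w)=f(w,v)$ and $\dv f(v)=\sum_w(f(v,w)-f(w,v))$. The flow has \emph{congestion} at most $\kappa$ if $f(v,w)\le\kappa Q_{vw}$ everywhere.

A \emph{layer} is a triple $(s,f,d)$ with a positive source vector $s$, a positive sink vector $d$, and $s-d=\dv f$. Its throughput is
\[
q_v=d_v+\textstyle\sum_wf(v,w)=s_v+\sum_wf(w,v).
\]
A walker at $v$ moves to $w$ with probability $f(v,w)/q_v$ and leaves the layer with probability $d_v/q_v$. Inject the mass $s$, and let $\Gamma(x,y)$ be the mass that enters at $x$ and leaves at $y$. Each path carries the same mass as its reversal in the \emph{mirror layer} $(d,f^\dagger,s)$. Hence the mirror layer has the matrix $\Gamma^\dagger$, and $\Gamma$ has row sums $s$ and column sums $d$.

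All our layers will satisfy
\begin{equation}\label{eq:quick}
\min\{s_v,d_v\}\ge q_v/(4\rho)\qquad\text{for all }v.
\end{equation}
For a vector $g$, the averages $z_y=\sum_x\Gamma(x,y)g_x/d_y$ are the fixed point of
\begin{equation}\label{eq:avg}
z_v\leftarrow\big(s_vg_v+\textstyle\sum_wf(w,v)z_w\big)/q_v .
\end{equation}
By \eqref{eq:quick}, this map contracts the maximum norm by the factor $1-1/(4\rho)$. If $|g|\le L$, a protocol thus computes $z$ to accuracy $\delta^2$ in $O(\rho L)$ rounds.

\subsection{Cutting along a set}

Fix a probability vector $\nu\ge\pi/2$ and a partition of $\V$ into \emph{clusters}, which need not be connected. Write $v\sim w$ for neighbors in the same cluster. By \eqref{eq:lazy}, $\sum_{w\ne v}Q_{vw}\le\nu_v$.

Given a \emph{load} $b$ with $0\le b\le\rho\nu$, Lemma \ref{lem:heights} in the Appendix computes \emph{heights} $u\in[0,1]^\V$. They define the downhill flow
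\begin{equation}\label{eq:flow}
f(v,w)=\rho Q_{vw}\min\{1,\rho(u_v-u_w)_+\}\quad\text{for }v\sim w,
\end{equation}
which is zero between clusters and satisfies
\begin{align}
-2\nu\le\dv f&\le b-\nu u+\delta\nu,\label{eq:H1}\\
\dv f(v)&\ge b_v-\nu_vu_v-\delta\nu_v\quad\text{whenever }u_v\le3/4.\label{eq:H2}
\end{align}
Lemma \ref{lem:thresholds} draws random \emph{thresholds} $\theta\in[2/3,3/4]^\V$, independently of $u$. They differ by at most $1/\rho$ between neighbors, and $\Pr(\theta_v\in I)=O(|I|+1/\rho)$ for every interval $I$. Both subroutines take $O(\rho L)$ rounds.

\begin{lemma}\label{lem:level}
Let $Z=\{v:u_v>\theta_v\}$, let $C$ be a cluster, and put $B=b(C)+\delta\nu(C)$. For an absolute constant $c_1\ge1$,
\[
\nu\{v\in C:u_v>2/3\}\le\tfrac32B,\qquad
\EE\sum_{v\in C\cap Z}\ \sum_{w\sim v,\,w\notin Z}Q_{vw}\le c_1B/\rho .
\]
\end{lemma}

\begin{proof}
The divergence of $f$ sums to zero on $C$. So \eqref{eq:H1} gives $\sum_C\nu_vu_v\le B$, and the first claim follows. It also gives
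\[
\textstyle\sum_{v,w\in C}f(v,w)(u_v-u_w)=\sum_Cu_v\dv f(v)\le B .
\]
If $v\in Z$ and its neighbor $w$ is not in $Z$, then $u_v>2/3$ and $u_w-1/\rho\le\theta_v<u_v$. The last event has probability $O((u_v-u_w)_++1/\rho)$. For $v\sim w$, \eqref{eq:flow} implies
\[
\rho\,Q_{vw}(u_v-u_w)_+\le Q_{vw}+f(v,w)(u_v-u_w).
\]
Sum over the pairs $v\sim w$ in $C$ with $u_v>2/3$. The terms $Q_{vw}$ add up to at most $\frac32B$, and the terms with $f$ to at most $B$.
\end{proof}

We want to gather mass at the boundary of such a level set. To do so, we treat the boundary as a new load and repeat. Put $a=1/(1000c_1)$. The procedure $\mathrm{Cut}(S)$, for $S\subseteq\V$, starts from $b^0=\nu1_S$ and does the following for $j=0,\dots,L$:
\begin{enumerate}
\item Compute the heights $u^j$ and the flow $f^j$ for the load $b^j$.
\item Draw fresh thresholds $\theta$ and put $Z_j=\{v:u^j_v>\theta_v\}$.
\item Put $b^{j+1}_w=a\rho\sum_{v\in Z_j,\,v\sim w}Q_{vw}$ for $w\notin Z_j$, and $b^{j+1}_w=0$ for $w\in Z_j$.
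\end{enumerate}
All loads are at most $\rho\nu$. The procedure returns four objects.
\begin{itemize}
\item The set $Z_S=Z_0\cup\dots\cup Z_L$.
\item The set $\B_S$ of \emph{gates}. For $1\le j\le L$, a $j$-gate is an edge $v\sim w$ with $v\in Z_{j-1}$ and $w\notin Z_{j-1}\cup Z_j$.
\item The \emph{supply flow} $h_S=\sum_{j=1}^Lh^j$. Here $h^j$ is $(f^j)^\dagger$ plus a flow $a\rho Q_{vw}/2$ from $w$ to $v$ on each $j$-gate. The congestion of $h_S$ is at most $2\rho L$.
\item The \emph{exchange layer} $(3\nu+\dv f^0,f^0,3\nu)$, with matrix $\Gamma_S$. By \eqref{eq:H1}, its source lies between $\nu$ and $5\nu$.
\end{itemize}
For an edge set $\B$, write $\deg_\B(v)=\sum_{w:\{v,w\}\in\B}Q_{vw}$.

\begin{lemma}\label{lem:supply}
For every outcome,
\[
-\dv h_S\ge\tfrac{a\rho}2\deg_{\B_S}-2L\nu .
\]
With probability at least $1-e^{-5L}$, every edge $v\sim w$ with $v\in Z_S$ and $w\notin Z_S$ is a gate. Moreover, $\EE\sum_{j\ge1}\nu(Z_j\cap C)\le\nu(C)/100$ for every cluster $C$.
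\end{lemma}

\begin{proof}
Fix $j\ge1$. A node $w\notin Z_{j-1}\cup Z_j$ has $u^j_w\le3/4$. By \eqref{eq:H2}, it receives a net amount of at least $b^j_w-\nu_w$ from $(f^j)^\dagger$. It forwards $b^j_w/2$ across its $j$-gates, and $b^j_w/2$ is $a\rho/2$ times their total weight $Q$. Any other node loses at most twice its mass $\nu$ through $(f^j)^\dagger$, by \eqref{eq:H1}, and receives $a\rho/2$ times the weight of its $j$-gates. Summing over $j$ proves the first claim.

By Lemma \ref{lem:level} and the choice of $a$,
\[
\EE\,b^{j+1}(C)\le\big(\EE\,b^j(C)+\delta\nu(C)\big)/1000 .
\]
Hence $\EE\,b^j(C)\le(1000^{-j}+\delta)\nu(C)$, and
\[
\EE\,\nu(Z_j\cap C)\le\tfrac32(1000^{-j}+2\delta)\,\nu(C).
\]
Summing over $j\ge1$ proves the last claim. Each node has mass at least $e^{-L}/2$, so the same estimate gives $\Pr(Z_L\ne\emptyset)\le e^{-5L}$. If $Z_L$ is empty, each $v\in Z_S$ lies in some $Z_{j-1}$ with $1\le j\le L$. An edge $v\sim w$ with $w\notin Z_S$ is then a $j$-gate.
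\end{proof}

The next lemma says that the nodes of $S$ are either exchanged with the rest of their cluster or separated from a fixed fraction of it. Call $S$ \emph{light} in $C$ if $\nu(S\cap C)\le\nu(C)/2$.

\begin{lemma}\label{lem:exchange}
Let $S$ be light in the cluster $C$, let $g\in\mathbb R^\V$ be fixed, and put $\varphi_S(x)=\min_{y\in C\setminus S}|g_x-g_y|$ for $x\in C$. Define
\[
J_{S,C}=\nu(C)\sum_{x,y\in C}\Gamma_S(x,y)(g_x-g_y)^2+\sum_{x\in C\cap Z_S}\ \sum_{y\in C\setminus Z_S}\nu_x\nu_y(g_x-g_y)^2 .
\]
Then $\EE J_{S,C}\ge c\,\nu(C)\sum_{x\in C}\nu_x\varphi_S(x)^2$.
\end{lemma}

\begin{proof}
Write $u=u^0$, $f=f^0$ and $\varphi=\varphi_S$. The function $\varphi$ vanishes outside $S$, and $|\varphi(x)-\varphi(y)|\le|g_x-g_y|$.

\emph{a) Low nodes.} Let $D=\{x\in S\cap C:u_x\le3/4\}$. By \eqref{eq:H2}, $\dv f\ge\nu/5$ on $D$. The row sums of $\Gamma_S$ on $D$ are thus at least $3.2\,\nu$, while all column sums equal $3\nu$. The flow runs downhill. So if $x\in D$ and $\Gamma_S(x,y)>0$, then $y\in D$ or $\varphi(y)=0$. Minkowski's inequality gives
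\[
\Big(\sum_{x\in D,\,y\in C}\Gamma_S(x,y)(\varphi(x)-\varphi(y))^2\Big)^{1/2}
\ge(\sqrt{3.2}-\sqrt3)\Big(\sum_{x\in D}\nu_x\varphi(x)^2\Big)^{1/2}.
\]
The first term of $J_{S,C}$ therefore accounts for the nodes of $D$.

\emph{b) High nodes.} The remaining nodes of $S\cap C$ always belong to $Z_0$. The set $U=\{v\in C:u_v\le2/3\}$ never meets $Z_0$, and $\nu(U)\ge\nu(C)/5$ by Lemma \ref{lem:level} and lightness. No flow leaves $U$, so \eqref{eq:H2} yields
\[
0\ge\textstyle\sum_U\dv f\ge\nu(U\cap S)-(2/3+\delta)\nu(U).
\]
Hence $\nu(U\setminus S)\ge\nu(U)/4\ge\nu(C)/20$. Lemma \ref{lem:supply} now gives $\EE\,\nu(C\setminus(S\cup Z_S))\ge\nu(C)/25$. Every $y$ in this set has $|g_x-g_y|\ge\varphi(x)$. The second term of $J_{S,C}$ thus has expectation at least $\frac1{25}\nu(C)\sum_{x\in(S\cap C)\setminus D}\nu_x\varphi(x)^2$.
\end{proof}

\subsection{A bridge that forgets within clusters}

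We now build a time-inhomogeneous chain $X_0,\dots,X_T$ on $\V$, with $X_0\sim\pi$. The number of stages $T$ is $L^3$ times a large absolute integer. After stage $t$, we have a partition, the law $\nu^t$ of $X_t$, and the probability vectors
\[
k_v=\big(\Pr(X_0=i\mid X_t=v)\big)_{i\in\V}.
\]
The vectors $k_v$ appear only in the analysis. Initially there is one cluster.

Let $K=\Theta(L)$ be the number of pairs $(\sigma,i)$ with $\sigma\in\{\delta,2\delta,4\delta,\dots\}$, $\sigma\le L$ and $i\in\mathbb Z_9$. Put
\[
\beta=\frac1{32K},\qquad\alpha=\frac1{4KLT},\qquad\omega=\frac{\alpha a\rho}4=\Theta(\rho/L^5).
\]
Stage $t$ starts from $\nu=\nu^{t-1}$ and has four steps.
\begin{enumerate}
\item \emph{Probe.} Each node $v$ draws a fresh standard Gaussian $\xi_v$, clipped to $[-L,L]$. Put $g_v=\langle k_v,\xi\rangle$. Apply \eqref{eq:avg} to the layers of the earlier stages, in order, averaging the results of each stage with the sink weights. This gives $\tilde g\in[-L,L]^\V$ with $|\tilde g-g|\le\delta/4$.
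\item \emph{Cut.} Run $\mathrm{Cut}(S)$ for each of the $K$ sets
\[
S_{\sigma,i}=\{v:\lfloor\tilde g_v/\sigma\rfloor\equiv i-1,\ i\text{ or }i+1\pmod 9\}.
\]
\item \emph{Transport.} Form $2K+2$ layers. These are the $K$ exchange layers and their mirrors, all scaled by $\beta$; the layer $(\nu/4,\ \alpha h,\ \nu/4-\alpha\dv h)$, where $h=\sum_Sh_S$; and an idle layer $(s,0,s)$, with $s$ chosen so that all sources add up to $\nu$. A walker at $X_{t-1}$ picks a layer in proportion to its source and leaves it at $X_t$.
\item \emph{Refine.} Split the clusters along all the sets $Z_S$.
\end{enumerate}

We check that step 3 is well defined for every outcome. The exchange layers and their mirrors have total source at most $8K\beta\nu=\nu/4$, equal to their total sink. So the idle layer has $s\ge\nu/2$, and $\nu^t=\nu-\alpha\dv h$. By Lemma \ref{lem:supply},
\[
-\alpha\dv h\ge2\omega\textstyle\sum_S\deg_{\B_S}-\nu/(2T).
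\]
The layer that carries $\alpha h$ therefore has sink at least $\nu/8$. Its congestion is at most $\rho/(2T)$, so its throughput is at most $\nu/4+\rho\nu/8$. An unscaled exchange layer has throughput at most $(3+\rho)\nu$. Thus \eqref{eq:quick} holds for all layers.

Let $\B$ be the set of gates of all stages, and put $\mu=\nu^T$. Since $(1-1/(2T))^T\ge1/2$, induction gives
\begin{equation}\label{eq:mass}
\nu^t\ge\pi/2,\qquad\mu\ge\pi/2+\omega\deg_\B .
\end{equation}
The congestion bound on $\alpha h$ gives
\begin{equation}\label{eq:close}
|\nu^t(X)-\pi(X)|\le\rho\,Q(\partial X)\quad\text{for all }X\subseteq\V,\qquad\text{and so}\quad\nu^t\le2\rho\pi .
\end{equation}
Inequality \eqref{eq:mass} is the gathering required in Example 1. The next lemma provides the randomization. Its potential is
\[
\Psi=\sum_{\text{clusters }C}\ \sum_{x,y\in C}\nu_x\nu_y\|k_x-k_y\|^2 .
\]

\begin{lemma}\label{lem:bridge}
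With probability at least $1-e^{-4L}$, after stage $T$ we have $\Psi\le\delta$, and every edge between different clusters belongs to $\B$.
\end{lemma}

\begin{proof}
Condition on the past, and mark the quantities after the current stage with a prime. Let $M$ be the joint law of $(X_{t-1},X_t)$. It moves mass only within the old clusters, and
\[
k'_y=\textstyle\sum_xM(x,y)k_x/\nu'_y,\qquad M\ge\operatorname{diag}(\nu/2)+\beta\sum_S\Gamma_S .
\]
Sums over $C$ below refer to the old clusters.

\emph{a) Two bounds on the decrease.} The contribution of $C$ to $\Psi$ is $2\nu(C)\sum_{x\in C}\nu_x\|k_x-\bar k\|^2$, where $\bar k$ is the $\nu$-mean of $k$ on $C$. Refinement only removes terms. The law of total variance therefore gives
\[
\Psi-\Psi'\ge\textstyle\sum_C2\nu(C)\sum_{x,y\in C}M(x,y)\|k_x-k'_y\|^2 .
\]
We have $\|k_x-k_y\|^2\le2\|k_x-k'_y\|^2+2\|k_y-k'_y\|^2$, and the column sums of $\beta\sum_S\Gamma_S$ are at most $\nu/2$. It follows that
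\begin{equation}\label{eq:drop1}
\Psi-\Psi'\ge\beta\textstyle\sum_S\sum_C\nu(C)\sum_{x,y\in C}\Gamma_S(x,y)\|k_x-k_y\|^2 .
\end{equation}
By convexity, $\Psi'$ is also at most the sum of $M(x,x')M(y,y')\|k_x-k_y\|^2$ over all $x,y$ and all $x',y'$ in a common new cluster. The same sum over $x',y'$ in a common old cluster equals $\Psi$. Among the omitted terms, keep those with $x'=x$ and $y'=y$. For each $S$ this gives
\begin{equation}\label{eq:drop2}
\Psi-\Psi'\ge\tfrac14\textstyle\sum_C\sum_{x\in C\cap Z_S}\sum_{y\in C\setminus Z_S}\nu_x\nu_y\|k_x-k_y\|^2 .
\end{equation}
In particular, $\Psi'\le\Psi$ always.

\emph{b) Each pair is detected by a light set.} Let $x,y\in C$ satisfy $|g_x-g_y|\ge4\delta$. One of the scales has $3\sigma\le|\tilde g_x-\tilde g_y|<6\sigma$. The integers $i=\lfloor\tilde g_x/\sigma\rfloor$ and $i'=\lfloor\tilde g_y/\sigma\rfloor$ then differ by $3$, $4$, $5$ or $6$. So $S_{\sigma,i}$ and $S_{\sigma,i'}$ are disjoint, and one of them is light in $C$. Say it is $S=S_{\sigma,i}$. Every $w\notin S$ has $|\tilde g_x-\tilde g_w|\ge\sigma$, so $\varphi_S(x)\ge\sigma/2\ge|g_x-g_y|/13$. Summing over pairs and applying Lemma \ref{lem:exchange}, we find
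\begin{equation}\label{eq:detect}
\Psi_g:=\sum_C\sum_{x,y\in C}\nu_x\nu_y(g_x-g_y)^2\le16\delta^2+O(1)\,\EE\Big[\sum_{S,C}J_{S,C}\,\Big|\,\xi\Big].
\end{equation}

\emph{c) From the probe to the vectors.} Let $\Omega$ be the event that no $\xi_v$ is clipped and that $(g_x-g_y)^2\le6L\|k_x-k_y\|^2$ for all $x,y$. Its complement has probability at most $2Ne^{-L^2/2}+2N^2e^{-3L}\le1/12$. A standard Gaussian has fourth moment $3$, so the Cauchy--Schwarz inequality gives $\EE[\Psi_g1_\Omega]\ge\Psi/2$. On $\Omega$, \eqref{eq:drop1} and \eqref{eq:drop2} give
\[
\textstyle\sum_{S,C}J_{S,C}\le6L(1/\beta+4K)(\Psi-\Psi')=O(L^2)(\Psi-\Psi').
\]
Together with \eqref{eq:detect}, this yields $\EE[\Psi-\Psi']\ge cL^{-2}(\Psi-32\delta^2)$.

Initially $\Psi\le2$. For a large enough constant in $T$, the final potential thus has expectation at most $33\delta^2$, and it exceeds $\delta$ with probability at most $33\delta$. An edge between different final clusters was cut by some $Z_S$ while it lay inside a cluster. By Lemma \ref{lem:supply}, all such edges are gates except with probability $TKe^{-5L}$.
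\end{proof}

\subsection{Closing the bridge into a lift}

A \emph{tour} has three parts. It first runs from $X_0\sim\pi$ to $X_T$. It then makes one \emph{crossing step} to $X'_T$: from $v$ it moves along each gate $\{v,w\}$ with probability $\omega Q_{vw}/\mu_v$, and otherwise stays. This step is well defined by \eqref{eq:mass}, and it is reversible for $\mu$. Finally, the tour runs through the stages in reverse order, using the mirror layers, and ends at $X'_0$. Put
\[
\gamma=\frac{\omega}{\rho+1/\Phi},\qquad\text{so that}\quad e^{-2L}\le\gamma\le1 .
\]
We use Cheeger's inequality \cite{LS,LPW} in the following form. If $(Y,Y')$ is one step of a stationary reversible chain with conductance at least $\gamma$, then $\EE(\chi(Y)-\chi(Y'))^2\ge\gamma^2\Var\chi(Y)$ for every function $\chi$.

\begin{lemma}\label{lem:tour}
On the event of Lemma \ref{lem:bridge}, every $\chi\in\mathbb R^\V$ satisfies
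\[
\mathcal D(\chi):=\EE\big(\chi(X_0)-\chi(X'_0)\big)^2\ge\tfrac1{16}\gamma^2\Var_\pi\chi .
\]
\end{lemma}

\begin{proof}
Normalize $\chi$ to mean $0$ and variance $1$, so that $\|\chi\|^2\le e^L$. Put $\bar\chi(v)=\langle k_v,\chi\rangle$. Given $X_T$ and $X'_T$, the endpoints $X_0$ and $X'_0$ are independent, with laws $k_{X_T}$ and $k_{X'_T}$. With $V_0=\EE\Var(\chi(X_0)\mid X_T)$, we therefore have
\[
\mathcal D(\chi)=2V_0+\EE\big(\bar\chi(X_T)-\bar\chi(X'_T)\big)^2,\qquad1=V_0+\Var_\mu\bar\chi .
\]
Since $\Psi\le\delta$, nodes of one cluster have $\|k_x-k_y\|^2\le4e^{-8L}$. So $\bar\chi$ is within $\eta=2e^{-7L/2}$ of a function that is constant on clusters.

Let $X$ be a union of clusters. All its boundary edges are gates, so the crossing step carries mass $\omega Q(\partial X)$ out of it. By \eqref{eq:close},
\[
\min\{\mu(X),1-\mu(X)\}\le(1/\Phi+\rho)\,Q(\partial X).
\]
The reversible chain that the crossing step induces on clusters thus has conductance at least $\gamma$. Apply Cheeger's inequality to the function that is constant on clusters; with a single cluster its variance is zero. The triangle inequality gives
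\[
(\Var_\mu\bar\chi)^{1/2}\le\gamma^{-1}\big(\mathcal D(\chi)^{1/2}+2\eta\big)+\eta .
\]
Hence $1\le2\gamma^{-1}\mathcal D(\chi)^{1/2}+3\eta/\gamma$, and $3\eta/\gamma\le1/2$.
\end{proof}

It remains to turn repeated tours into a time-homogeneous chain with the right ergodic flows, and to control it at deterministic times.

\begin{thm}\label{thm:upper}
There is a protocol that, for every lazy reversible chain $P$ and all $\rho,L$ satisfying \eqref{eq:L}, runs for $O(\rho L^8)$ rounds and outputs a lift with $O(L^4)$ labels per node. The lift is always irreducible and has the ergodic flows of $P$. With probability at least $1-e^{-4L}$, its mixing time from arbitrary initial states satisfies
\[
\tau(\epsilon)=O\Big(L^{13}\Big(\rho+\frac1{\rho\,\Phi^2}\Big)\Big(L+\log\frac1\epsilon\Big)\Big)\qquad\text{for all }0<\epsilon<1 .
\]
The lift satisfies $(\mathsf{sImre})$ and, with a locally computed initialization, $(\mathsf{Simre})$. It is thus admissible in every scenario outside $(\mathsf{si})$.
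\end{thm}

\begin{proof}
\emph{a) Construction.} Each node gets a label called \emph{dock}, a label called \emph{reservoir}, junction labels $(t,+)$ and $(t,-)$ for $0\le t\le T$, and a $+$ and a $-$ label for every layer of every stage. This makes $O(TK)=O(L^4)$ labels.

We first encode the tour by weights $W$ on transitions. The dock of $v$ sends weight $\pi_v$ to the junction $(0,+)$ of $v$. For a layer $(s,f,d)$ of stage $t$, its $+$ copy at $v$ receives $s_v$ from the junction $(t-1,+)$ of $v$. This copy sends $f(v,w)$ to the $+$ copy at $w$, and $d_v$ to the junction $(t,+)$ of $v$. The $-$ labels carry the same weights with all arrows reversed, ending at the docks. Finally, the weight from $(T,+)$ at $v$ to $(T,-)$ at $w$ is $\Pr(X_T=v,X'_T=w)$. At every lifted node, incoming and outgoing weights agree.

Summed over labels, $W$ becomes a symmetric matrix on $\V$. The layers of one stage have total congestion at most $\rho$, and $\omega\le\rho$. So the off-diagonal entries are at most $(2T+1)\rho Q_{vw}$. By \eqref{eq:close}, the diagonal entries are at most
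\[
2\pi_v+2\textstyle\sum_t(\nu^{t-1}_v+\nu^t_v)+\mu_v\le12T\rho\,\pi_v .
\]
Put $n=100T\rho$, and let $\hat Q$ consist of:
\begin{itemize}
\item the weights $W/n$;
\item weight $\pi_v/n$ in each direction between the dock and the reservoir of $v$;
\item a loop of weight $(1/4-2/n)\pi_v$ at the dock of $v$;
\item from the reservoir of $v$ to that of $w$, including $w=v$, the weight that brings the total from $v$ to $w$ up to $Q_{vw}$.
\end{itemize}
The first three items use at most $0.03\,Q_{vw}$ off the diagonal and at most $0.37\,\pi_v<Q_{vv}$ on it. The reservoir weights are therefore positive on all edges, and they are symmetric. Hence $\hat Q$ is balanced at every lifted node.

Define $\hat\pi_x=\sum_y\hat Q(x,y)$ and $A_{y,x}=\hat Q(x,y)/\hat\pi_x$. Then $\hat\pi$ is stationary and the ergodic flows are those of $P$. The dock of $v$ has mass $\pi_v/4$, and $\hat\pi_{\min}\ge\beta\pi_{\min}/(2n)\ge e^{-3L}$. Every state leads to a dock and from there to the reservoirs, which communicate with each other. Since $\hat\pi>0$, the lift is irreducible. Its time reversal is the same chain with $+$ and $-$ interchanged.

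To obtain $(\mathsf{Si})$, initialize at $v$ with the conditional law of $\hat\pi$ given $v$. This sends $\pi$ to $\hat\pi$, so the marginal $\pi$ is preserved.

\emph{b) Cost.} A probe passes through $O(TK)$ layers and takes $O(\rho L^5)$ rounds. The $K$ cuts of a stage take $O(\rho L^3)$ rounds. The $T$ stages thus take $O(\rho L^8)$ rounds. Nodes announce their heights and their membership of each $Z_j$. Both ends of an edge therefore agree exactly on its flows, on whether it is a gate, and on whether it lies inside a cluster. Every mass, flow and weight at $v$ equals $\pi_v$ times a number that $v$ can compute from these messages and its column of $P$. The factor $\pi_v$ cancels in $A$.

\emph{c) Return to the docks.} Let $(Y_i)$ be the lifted chain. By \eqref{eq:quick}, each step in a layer leaves that layer with probability at least $1/(4\rho)$. A tour visits $2T$ layers and $2T+2$ junctions. By the Chernoff bound, it spends at most $16T\rho$ steps in layers, except with probability $e^{-T/2}$. With this exception, a tour or any remainder of one ends within $n/2$ steps.

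At each step, a walker in a reservoir enters a dock with probability at least $1/n$. A walker at a dock starts a tour with probability $4/n$ and stays with probability $1-8/n$. It stays for $n$ consecutive steps with probability at least $e^{-9}$. From any initial state, $Y_n$ is thus a dock with probability at least $c$. From now on let $Y_0\sim\hat\pi$. Time reversal gives
\begin{equation}\label{eq:back}
\Pr(Y_0\text{ is a dock}\mid Y_n=y)\ge c\qquad\text{for every }y .
\end{equation}

\emph{d) Contraction.} We bound the loss of variance over $n$ steps, in the spirit of \cite{Fill}. Assume the event of Lemma \ref{lem:bridge}. Let $\chi$ be a function on the lifted nodes, let $\chi_0\in\mathbb R^\V$ be its restriction to the docks, and put
\[
\Delta=\EE\big[(\chi(Y_n)-\chi(Y_0))^2;\ Y_0\text{ is a dock}\big].
\]
If a random variable $Z$ equals $z$ with probability at least $p$, then $\EE(Z-z)^2\le(1+1/p)\Var Z$. Apply this to $\chi(Y_n)$, given that $Y_0$ is a particular dock. We obtain
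\begin{equation}\label{eq:loss}
\Var_{\hat\pi}\chi-\Var\EE[\chi(Y_n)\mid Y_0]=\EE\Var(\chi(Y_n)\mid Y_0)\ge c\Delta .
\end{equation}

To bound $\Delta$ from below, keep only the trajectories that wait at their dock, start a tour within the first $n/2$ steps, finish it within $n/2$ further steps, and then wait until time $n$. The two waiting periods contribute a constant factor, whatever the tour. Hence
\[
\Delta\ge c\Big(\mathcal D(\chi_0)-e^{-T/2}\max_{v,w}(\chi_0(v)-\chi_0(w))^2\Big)\ge c\gamma^2\Var_\pi\chi_0 .
\]
The second step uses Lemma \ref{lem:tour}, the bound $4e^L\Var_\pi\chi_0$ on the maximum, and $T\ge L^3$.

Let $\bar m$ be the $\pi$-mean of $\chi_0$. By \eqref{eq:back},
\[
c\Var_{\hat\pi}\chi\le\EE\big[(\chi(Y_n)-\bar m)^2;\ Y_0\text{ is a dock}\big]\le2\Delta+\tfrac12\Var_\pi\chi_0=O(\gamma^{-2})\Delta .
\]
By \eqref{eq:loss}, each block of $n$ steps therefore contracts variances by the factor $1-c\gamma^2$. Taking indicator functions for $\chi$, the squared total variation distance after $j$ blocks is at most $(1-c\gamma^2)^j/\hat\pi_{\min}$, from every initial state. Thus $\tau(\epsilon)=O(n\gamma^{-2}(L+\log(1/\epsilon)))$. Finally,
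\[
n\gamma^{-2}=O\big(L^{13}\rho\,(1+1/(\rho\Phi))^2\big)=O\big(L^{13}(\rho+1/(\rho\Phi^2))\big).\qedhere
\]
\end{proof}

\emph{Remark:} For $\rho\le1/\Phi$, the bound is $\tau(1/4)=O(L^{14}/(\rho\Phi^2))$. On the graphs of Theorem \ref{thm:lower} one can take $L=O(\log(1/\Phi))$, so the two theorems match up to powers of $\log(1/\Phi)$.

\subsection{Unknown conductance and routing}

The best choice $\rho\approx1/\Phi$ can be found by the nodes themselves.

\begin{cor}\label{cor:unknown}
Suppose that the nodes are given only $L$, with $e^L\ge\max\{1/\pi_{\min},2/\Phi\}$. With probability at least $1-e^{-L}$, a protocol stops after $\tO(1/\Phi)$ rounds with a lift as in Theorem \ref{thm:upper} that has $\tau(1/4)=O(L^{14}/\Phi)$.
\end{cor}

\begin{proof}
The diameter is $D_\G=O(L/\Phi)$, see \cite[Sec.~V-A]{ATS}. The nodes draw random identifiers of $O(L)$ bits, distinct except with probability $e^{-3L}$, and elect a leader in $O(D_\G)$ rounds \cite{Peleg}. The leader announces its eccentricity and a starting time. Global maxima and minima then cost $O(D_\G)$ rounds.

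For $\rho=1,2,4,\dots$, build the lift of Theorem \ref{thm:upper} and test it as follows. Let $t$ be a large constant times $\rho L^{14}$. Draw a standard Gaussian vector $\xi$ on the lifted nodes, clipped to $[-L,L]$; clipping occurs with probability below $e^{-3L}$. Compute $(A^\dagger)^t\xi$ to accuracy $e^{-6L}$, in $O(tL^4)$ rounds. Stop if all computed entries lie within $e^{-4L}$ of each other.

If $\tau(1/4)>t$, two columns of $A^t$ have $\ell_1$ distance above $1/2$, and hence Euclidean distance at least $e^{-L}$. The test then passes with probability $O(e^{-3L})$. At the first $\rho\ge1/\Phi$, Theorem \ref{thm:upper} gives $\tau(e^{-7L})\le t$, and the test passes, except with probability $O(e^{-3L})$. There are $O(L)$ trials up to that point, all with $\rho\le2/\Phi$.
\end{proof}

Because the ergodic flows are exact, many walkers can use the lift at once without overloading an edge. This improves the routing bound of Ghaffari and Li \cite{GL}, in which the first factor is the mixing time of the random walk. The model is CONGEST: nodes have identifiers, know $N$, and may send $O(\log N)$ bits per edge and round.

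\begin{cor}\label{cor:routing}
Let $\Phi$ be the conductance of the lazy simple random walk on $\G$. If each node is the source and the destination of $O(1)$ messages, then all messages can be delivered in $\Phi^{-1}2^{O(\sqrt{\log N})}$ rounds, with high probability.
\end{cor}

\begin{proof}
Let $m$ be the number of non-loop edges, and let each node host one virtual node per neighbor. The mixing time enters the algorithm of \cite[Sec.~2]{GL} only through its Lemma~11. That lemma connects each virtual node by paths to $d$ independent uniform virtual nodes, where $200\log N\le d\le2^{O(\sqrt{\log N})}$. If this is done with path length $t$, and with edge load and running time $\tO(td)$, the algorithm routes in $t\,2^{O(\sqrt{\log N})}$ rounds.

Build the lift of Corollary \ref{cor:unknown}. From each virtual node start $d$ independent walkers, with the initialization of Theorem \ref{thm:upper}. Their laws add up to $2md\,\hat\pi$ at all times. The expected number crossing a directed edge in one step is thus $2md\,Q_{vw}=d/2$, and the actual number is $O(d)$ with high probability. After $t=\tO(1/\Phi)$ steps, each position is within $N^{-10}$ of $\pi$ in total variation. Each walker then picks a uniform virtual node at its position. This gives the required paths.
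\end{proof}

\section{Summary and Perspective}\label{sec:summary}

Accelerated lifts can be designed by the nodes of an arbitrary network, and the speedup that can be guaranteed is proportional to the time spent on the design. Table \ref{tab} lists the bounds. With a global design, the scenarios of \cite{ATS} that permit acceleration range from the conductance bound to diameter time. With a local design, they all share the worst case \eqref{eq:law}.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Design} & \textbf{Scenarios} & \textbf{Mixing time}\\
\hline
$(\mathsf D)$ & $(\mathsf{se})$ & $\ge1/(4\Phi)$ for every chain \cite{ATS}\\
$(\mathsf d_\rho)$, $\rho\le c/\Phi$ & all & $\Omega(1/(\rho\Phi^2))$ for some chains\\
$\tO(\rho)$ rounds, $\rho\le1/\Phi$ & all except $(\mathsf{si})$ & $\tO(1/(\rho\Phi^2))$ for every chain\\
$\tO(1/\Phi)$ rounds, $\Phi$ unknown & all except $(\mathsf{si})$ & $\tO(1/\Phi)$ for every chain\\
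\hline
\end{tabular}
\vspace{1mm}
\caption{Design time and mixing time for lazy reversible chains.}\label{tab}
\end{table}

Several limitations remain. The powers of $L$ are too large for practical use, and we have not tried to lower them. Every node takes part in the protocol, so it addresses networks and not the exponentially large state spaces of Monte Carlo methods. There, Theorem \ref{thm:lower} shows that a fixed local recipe needs structure beyond the graph itself. A chain that is not lazy or not reversible can be replaced by the lazy version of its additive reversibilization, which halves the conductance but changes the ergodic flows. Preserving directed flows is open. Finally, our bounds involve the conductance of the given $P$. When $(\mathsf e)$ is dropped, one may ask how fast the nodes can approach the best conductance over all chains on $\G$ with stationary distribution $\pi$.

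\appendix

\subsection{Computing the heights}

The heights minimize an energy with condition number $O(\rho^2)$. Nesterov's method solves it in about $\rho$ iterations, and this is why the design time is linear in $\rho$.

We use the following case of \cite[Prop.~4]{SLB}. Let $H$ be $1$-strongly convex with a $\Lambda^2$-Lipschitz gradient, and let $u^*$ minimize it on a closed convex set with projection $\Pi$. From a feasible point $z^0=u^0$, iterate
\[
u^j=\Pi\big(z^{j-1}-\Lambda^{-2}(\nabla H(z^{j-1})+e^j)\big),\qquad
z^j=u^j+\tfrac{\Lambda-1}{\Lambda+1}(u^j-u^{j-1}),
\]
with errors $e^j$ of norm at most $\bar e$. Summing the geometric series in that proposition and using strong convexity gives
\begin{equation}\label{eq:SLB}
\|u^j-u^*\|\le2(1-1/\Lambda)^{j/2}\big(H(u^0)-H(u^*)\big)^{1/2}+4\Lambda\bar e .
\end{equation}

\begin{lemma}\label{lem:heights}
Let $\nu\ge\pi/2$ be a probability vector and let $0\le b\le\rho\nu$. Suppose that each node $v$ knows $\nu_v/\pi_v$, $b_v/\pi_v$ and which neighbors share its cluster. Then a protocol computes in $O(\rho L)$ rounds heights $u\in[0,1]^\V$, of $O(L)$ bits each, whose flow \eqref{eq:flow} satisfies \eqref{eq:H1} and \eqref{eq:H2}.
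\end{lemma}

\begin{proof}
Let $\psi(0)=0$ and $\psi'(x)=\max\{-1,\min\{1,x\}\}$. Consider
\[
H(u)=\sum_v\big(\tfrac12\nu_vu_v^2-b_vu_v\big)+\sum_{\{v,w\}:\,v\sim w}Q_{vw}\,\psi\big(\rho(u_v-u_w)\big).
\]
Write $f_u$ for the flow \eqref{eq:flow} and $r(u)=b-\nu u-\dv f_u$. The partial derivatives of $H$ are the entries of $-r(u)$.

Let $u^*$ minimize $H$ on $[0,1]^\V$. Optimality gives $r_v(u^*)=0$ if $0<u^*_v<1$, and $r_v(u^*)\ge0$ if $u^*_v=1$. If $u^*_v=0$, it gives $r_v(u^*)\le0$. In that case no flow leaves $v$, so also $r_v(u^*)\ge0$. Hence $r(u^*)\ge0$, with equality wherever $u^*_v<1$. No flow enters a node of height $1$, so $\dv f_{u^*}\ge-\nu$ everywhere.

Changing $u$ by $\kappa$ in the maximum norm changes $r/\nu$ and $(\dv f_u)/\nu$ by at most $3\rho^2\kappa$. It therefore suffices to find $u\in[0,1]^\V$ within $\delta/(3\rho^2)$ of $u^*$. Indeed, $u_v\le3/4$ then implies $u^*_v<1$.

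Use the inner product weighted by $\nu$. The function $H$ is $1$-strongly convex. Its gradient $-r/\nu$ is Lipschitz with constant $1+2\rho^2\le(2\rho)^2$, and $\Pi$ clips each coordinate to $[0,1]$. Run the iteration above with $\Lambda=2\rho$ and $u^0=0$, for which $H(u^0)-H(u^*)\le\rho$. One iteration takes one round, in which each node announces $z^j_v\in[-1,2]$. Rounding these messages to precision $\kappa$ gives $\bar e\le3\rho^2\kappa$. The maximum norm is at most $(2e^L)^{1/2}$ times the weighted norm. By \eqref{eq:SLB}, $O(\rho L)$ iterations with $\kappa=e^{-O(L)}$ reach half the required error. A final rounding completes the computation.
\end{proof}

\subsection{Drawing the thresholds}

A single uniform threshold would serve for all nodes, but they have no shared randomness. A slowly varying random field replaces it.

\begin{lemma}\label{lem:thresholds}
A protocol draws in $O(\rho L)$ rounds a vector $\theta\in[2/3,3/4]^\V$ such that $|\theta_v-\theta_w|\le1/\rho$ for all neighbors $v,w$, and $\Pr(\theta_v\in I)=O(|I|+1/\rho)$ for every node $v$ and interval $I$.
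\end{lemma}

\begin{proof}
Each node $w$ draws an independent Gumbel variable $G_w$, with $\Pr(G_w\le x)=\exp(-e^{-x})$. Let $U_w$ be $\lfloor\rho G_w\rfloor$ clipped to $[-3\rho L,3\rho L]$. By propagating maxima for $6\rho L$ rounds, the nodes compute
\[
Y_v=\max_w\big(U_w-\operatorname{dist}(v,w)\big),\qquad
\theta_v=\frac23+\frac{\operatorname{dist}(Y_v,2\rho\mathbb Z)}{12\rho}.
\]
Neighbors have $|Y_v-Y_w|\le1$, which gives the first property.

Clipping occurs somewhere with probability at most $2Ne^{-3L}\le1/\rho$. If it is omitted, then $Y_v=\lfloor\rho G\rfloor$ with $G=\max_w(G_w-\operatorname{dist}(v,w)/\rho)$. Multiplying distribution functions shows that $G$ is a translated Gumbel variable. Its density is unimodal and at most $1$. So $Y_v$ falls in any given residue class modulo $2\rho$ with probability $O(1/\rho)$. Each possible value of $\theta_v$ therefore has probability $O(1/\rho)$, and $I$ contains at most $12\rho|I|+1$ of these values.
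\end{proof}

\end{document}
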